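\documentclass[american]{llncs}
\usepackage{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\D}{\mathbb{D}}
\newcommand{\Ex}{\operatorname{E}}
\newcommand{\Ot}{\widetilde{O}}

\title{The Scaling Dimension of a Random Table}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  The scaling dimension of a formal context is the least number of
  many-valued attributes from which its extents can be derived. We
  determine it asymptotically for the ordinal and the interordinal
  scaling of a table with $n$ objects and any number $d$ of
  independent random columns. In the interordinal case not a single
  column can be saved until $d$ reaches
  $\frac n2(\ln n-2\ln\ln n+\ln2+o(1))$. We find the limit law of this
  moment, a convolution of a Gaussian and a reflected Gumbel law.
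  Afterwards, while $d$ grows by a factor of only $1+o(1)$, the
  dimension collapses from about $\frac n2\ln n$ to
  $\lceil n/2\rceil$, and we give a formula for the whole descent. We
  also show that the extents determine the columns approximately up to
  an earlier sharp threshold, $d\sim\frac n4\ln n$.
\end{abstract}
\begin{keywords}
  Formal~Concept~Analysis, Conceptual~Scaling, Scaling~Dimension,
  Convex~Dimension, Random~Contexts, Feature~Compression
\end{keywords}

\section{Introduction}
Conceptual scaling turns a data table into a formal
context~\cite{fca-book}, and different tables may lead to the same
extents. Ganter, Hanika and Hirth~\cite{ghh} introduced the
\emph{scaling dimension} as the least number of columns of such a
table and proposed it as a form of feature compression. They
characterized it for ordinal and for interordinal scales. When the
scales are part of the input, the associated decision problem is
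NP-complete~\cite{explanations}. To judge whether a compression says
something about the data, one needs to know what happens when the data
has no structure at all. We therefore ask: \emph{can a table of
independent random columns be compressed, and by how much?}

The ordinal case is also of interest outside Formal Concept Analysis.
The extents of a table without ties form, together with the empty set,
a convex geometry. Its convex dimension has the same characterization
by width as the ordinal scaling dimension~\cite{ej,kt}. In choice
theory it is the least number of orders that rationalize a
path-independent choice function~\cite{am}. The closest earlier work
known to us belongs to that theory. Kopylov~\cite{kopylov} shows that
for a fixed number of orders on a large domain, minimal
rationalizations are asymptotically unique on any fixed set of
alternatives. Work on random contexts has concentrated on one-valued
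contexts, their concepts and their
implications~\cite{borchmann,felde,sakurai,random26}. Winkler's random
orders~\cite{winkler} arise from the same tables as ours, but retain
only the componentwise order of the objects.

We let the number $d$ of columns grow freely with the number $n$ of
objects and find three stages. At first the extents determine every
column up to a vanishing fraction of its comparisons.
Theorem~\ref{thm:recover} locates the end of this stage and takes
asymptotic uniqueness from fixed $d$ to its sharp range. In the second
stage, parts of the columns are forgotten, but no column can be saved.
Theorem~\ref{thm:first} gives the limit law of the moment at which
this changes. In the third stage the dimension peaks, and further
columns \emph{lower} it by a factor of about $\ln n$.
Theorem~\ref{thm:profile} expresses it through one simple statistic,
the number of objects that are extreme in no column.

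\section{Prefixes derived from data tables}
We use the standard notions of~\cite{fca-book}. A \textbf{table} is a
complete many-valued context with linearly ordered value domains on a
set $G$ of $n\geq3$ objects. Its many-valued attributes are its
\textbf{columns}. Ordinal scaling derives from a column $m$ the
attributes $m{:}\geq v$, and interordinal scaling also derives
$m{:}\leq v$. We treat both at once by putting
\[ s=1\ \text{ for ordinal scaling},\qquad
   s=2\ \text{ for interordinal scaling}. \]
Two tables are \textbf{equivalent} if their derived contexts have the
same extents. The \textbf{scaling dimension} $\delta(\D)$ is the least
number of columns of a table equivalent to $\D$, where ties are
allowed. A column is \textbf{redundant} if deleting it leaves an
equivalent table.

\subsection{Prefixes and strands}
An \textbf{extent ladder} consists of a chain of nonempty proper
extents and their complements, which must be extents as well. We rely
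on the following result.

\begin{theorem}[Propositions 3 and 5, Theorem 2 of \cite{ghh}]\label{thm:ghh}
  Let $w$ be the width of the ordered set of meet-irreducible extents
  of a finite context. Its ordinal scaling dimension is $w$. Its
  interordinal scaling dimension, when defined, is the least number of
  extent ladders covering these extents, and lies between $w/2$
  and~$w$.
\end{theorem}

It is convenient to pass to complements. The \textbf{prefixes} of a
column $m$ are the nonempty proper subsets of $G$ of the form
$\{g\mid m(g)\leq v\}$ (ascending) and, if $s=2$, also those of the
form $\{g\mid m(g)\geq v\}$ (descending). The complements of the
extents are exactly the unions of prefixes. The complements of the
meet-irreducible extents are the \textbf{irreducible} prefixes, those
that are not unions of smaller prefixes of the table. A
\textbf{strand} is a chain of prefixes of the table, together with
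their complements if $s=2$. By Theorem~\ref{thm:ghh}, $\delta(\D)$ is
the least number of strands that cover all irreducible prefixes.

A column without ties has $s$ \textbf{readings}: the list of the
objects in ascending order and, if $s=2$, the reversed list. The first
object of a reading is its \textbf{head}. An object is \textbf{inner}
if it is the head of no reading of the table. We write $P_\pi(x)$ for
the set of objects that precede $x$ in the reading $\pi$.

\begin{lemma}\label{lem:irr}
  Let $x$ be an object of a table without ties that is not last in the
  reading $\pi$. The prefix $P_\pi(x)\cup\{x\}$ is irreducible iff no
  reading $\sigma$ satisfies $P_\sigma(x)\subsetneq P_\pi(x)$. In
  particular, an irreducible prefix with more than one element ends in
  an inner object. If there is no inner object, then
  $\delta(\D)=\lceil n/s\rceil$.
\end{lemma}
\begin{proof}
  The set $P_\pi(x)$ is empty or a prefix. Hence $P_\pi(x)\cup\{x\}$
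  is reducible iff it properly contains a prefix containing $x$, and
  we may take that prefix to end in $x$. If $x$ is a head, then
  $P_\sigma(x)=\emptyset$ for some $\sigma$. Without inner objects the
  irreducible prefixes are therefore the $n$ singletons. A strand
  contains at most $s$ singletons, and any $s$ singleton prefixes lie
  in a common strand.\qed
\end{proof}

\subsection{Random tables}
Take a sequence of independent, uniformly random linear orders on $G$,
and let $\D_d$ be the table with the first $d$ of them as columns.
This is the order structure of any table whose entries are independent
and have a common continuous distribution within each column. We put
$\delta_d:=\delta(\D_d)$, denote the set of inner objects of $\D_d$ by
$X_d$, and let $k_d:=|X_d|$. Adding a column keeps reducible prefixes
reducible and equivalent tables equivalent. Thus
$\delta_{d+1}\leq\delta_d+1$, and the \textbf{compression time}
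\[ T:=\min\{d\mid\delta_d<d\} \]
satisfies $\delta_d=d$ iff $d<T$.

All limits are for $n\to\infty$. We write \emph{whp} for ``with
probability tending to one'' and $o_P(1)$ for a term that tends to
zero in probability. The symbol $\Ot$ hides a fixed power of $\ln n$.
Throughout,
\begin{gather*}
  L:=\ln n,\qquad \ell:=\ln L,\qquad \lambda_d:=sd/n,\qquad
  h:=\lceil n^{2/3}\rceil,\\
  d_0:=\lfloor n(L-3\ell)/s\rfloor,\qquad d_1:=\lceil 2nL/s\rceil .
\end{gather*}
Since $\Ex k_{d_1}\leq1/n$, whp $\delta_d=\lceil n/s\rceil$ for all
$d\geq d_1$. Unless stated otherwise, ``column'' therefore refers to
one of the first $d_1$ columns. A prefix is \textbf{central} if its
size is between $h$ and $n-h$. A column of $\D_d$ is \textbf{active}
in $\D_d$ if it has a central prefix that is irreducible in $\D_d$.

\begin{lemma}[Separation]\label{lem:sep}
  Whp all prefixes $A,B$ of different columns with
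  $|A|(n-|B|)\geq10nL$ satisfy $A\not\subseteq B$. In that case,
  central prefixes of two different columns are never in one strand,
  nor are they prefixes of a single column of any table. Consequently
  $\delta_d$ is at least the number of active columns of $\D_d$, for
  all $d\leq d_1$.
\end{lemma}
\begin{proof}
  There are at most $(2d_1n)^2$ choices of two readings and two sizes.
  For each admissible choice,
  $\Pr(A\subseteq B)\leq(|B|/n)^{|A|}\leq n^{-10}$. Since
  $h^2\geq10nL$ for large $n$, central prefixes of different columns
  are incomparable. For $s=2$ the complement of a central prefix is a
  central prefix of the same column, so this applies to the
  complements too.\qed
\end{proof}

\begin{lemma}[Inner Objects]\label{lem:occ}
  Let $d_0\leq d\leq d_1$ and $\mu:=ne^{-\lambda_d}$. If
  $\mu\to\infty$, then $(k_d-\mu)/\sqrt\mu$ is asymptotically standard
  normal. If $\mu$ converges, then $k_d$ is asymptotically Poisson
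  with mean $\lim\mu$.
\end{lemma}
\begin{proof}
  These are the classical limit theorems for the number of objects
  missed by $sd$ independent uniform draws~\cite[Chapter~I]{ksc}. For
  $s=1$ the heads are such draws. For $s=2$, draw two objects per
  column, and if they coincide replace the second by a uniformly
  chosen different object. Whp there are $\Ot(1)$ replacements and
  $\Ot(1)$ objects missed by the original draws. So whp no replacement
  hits a missed object.\qed
\end{proof}

\section{Recoverability}
We first ask how much of the table is remembered by its extents. Let
$\pi=(x_1,\dots,x_n)$ be a reading of $\D_d$. A position $j<n$ is
\textbf{private} if no reading $\sigma$ of another column of $\D_d$
satisfies $P_\sigma(x_j)\subseteq P_\pi(x_j)$.

\begin{lemma}\label{lem:records}
  The positions $j<n$ of a given reading are private independently,
  with probabilities $\bigl(1-\frac{s}{n-j+1}\bigr)^{d-1}$. If $j$ is
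  private, then $\{x_1,\dots,x_j\}$ is irreducible. Otherwise it is
  the union of $\{x_1,\dots,x_{j-1}\}$ and a prefix of another column.
\end{lemma}
\begin{proof}
  We have $P_\sigma(x_j)\subseteq P_\pi(x_j)$ iff $x_j$ is the first
  of $x_j,\dots,x_n$ in $\sigma$. In a uniformly random order the
  ranks of $x_j$ among $x_j,\dots,x_n$ are uniform and independent for
  $j=1,\dots,n$, as in R\'enyi's theory of records~\cite{renyi}. A
  position is private iff this rank avoids $s$ values in each of the
  other $d-1$ columns. The second claim follows from
  Lemma~\ref{lem:irr}, because the reverse of $\pi$ puts $x_{j+1}$
  before $x_j$. For the third, use the prefix
  $P_\sigma(x_j)\cup\{x_j\}$.\qed
\end{proof}

\begin{theorem}[Recoverability]\label{thm:recover}
  Suppose that $sd/(n\ln n)\to\theta\in[0,1)$. Put
  $\beta:=\max\{0,1-s(1-\theta)\}$ and fix $\varepsilon>0$.
  \begin{enumerate}[i)]
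  \item Whp $\delta_d=d$, and every equivalent table with $d$ columns
    has the following property. After permuting its columns, and
    reversing some if $s=2$, each column orders all but
    $(\beta^2+\varepsilon)\binom n2$ pairs of objects strictly and in
    the same way as the corresponding column of $\D_d$.
  \item If $\beta>\varepsilon$, there is an interval $J$ of at least
    $(\beta-\varepsilon)n$ ranks such that a uniformly random
    rearrangement of the objects holding these ranks in the first
    column whp gives an equivalent table.
  \end{enumerate}
\end{theorem}
\begin{proof}
  i) Fix $\eta>0$ with $\theta+3\eta<1$. By Lemma~\ref{lem:records}, a
  position between $\eta n$ and $(1-\theta-\eta)n$ is private with
  probability at least $n^{-\theta/(\theta+\eta)-o(1)}$. The
  probability that none of $\lfloor\eta n\rfloor$ consecutive
  positions in this range is private is therefore at most
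  $\exp(-n^{\eta/(\theta+\eta)-o(1)})$. Whp there is no such gap in
  any reading. Then all columns are active and $\delta_d=d$.

  Let $\D'$ be an equivalent table with $d$ columns. Every irreducible
  prefix of $\D_d$ is a prefix of $\D'$. Let $C_i$ be the set of
  columns of $\D'$ in which some central irreducible prefix of column
  $i$ of $\D_d$ occurs. The $d$ sets $C_i$ are nonempty, and they are
  disjoint by Lemma~\ref{lem:sep}. So each consists of one column
  $i'$, which has all central irreducible prefixes of column $i$.

  For $s=2$ replace the descending ones among these prefixes by their
  complements. For either $s$ we then have a chain of ascending
  prefixes of $i$ that are prefixes of $i'$. An ascending and a
  descending prefix of one column are incomparable. Hence, after a
  possible reversal, the whole chain is ascending in $i'$. It cuts $G$
  into blocks, and the two columns agree on all pairs from different
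  blocks. Up to rounding, one block has size at most $(\beta+4\eta)n$
  and all others have size at most $2\eta n$. The fraction of pairs
  inside blocks is at most $(\beta+4\eta)^2+2\eta+o(1)$, which
  suffices for small $\eta$.

  ii) Put $\eta:=\varepsilon/3$ and $j_0:=(1-\theta+\eta)n$, and note
  that $\eta<\beta\leq\theta$. Let $J$ consist of the ranks whose
  position is at least $j_0$ in each of the $s$ readings. Then
  $|J|=(\beta-s\eta)n+O(1)$. A position $j\geq j_0$ is private with
  probability at most $n^{-\theta/(\theta-\eta)+o(1)}=o(1/n)$, so whp
  the readings of the first column have no such private position. By
  Lemma~\ref{lem:records} and induction on $j$, every prefix of that
  column is then a union of prefixes of other columns and of its own
  prefixes of size less than $j_0$. The rearranged table has the same
  distribution, so whp it has this property too. The generating
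  prefixes are the same in both tables.\qed
\end{proof}

The rearranged column in ii) whp differs from the original one, and
from its reverse, on a positive fraction of the pairs. It differs from
every other column on about half of them, by the bounded differences
inequality. So within the range of the theorem, the extents determine
all columns up to $o(n^2)$ comparisons iff $\beta=0$. This means
$d=o(n\ln n)$ for ordinal scaling and $d\leq(\frac14+o(1))\,n\ln n$
for interordinal scaling.

\section{Compressibility}
Theorem~\ref{thm:recover} excludes compression for $\theta<1$. It
remains to understand the range in which few inner objects are left.
There we need the joint behavior of all columns. We obtain it by
revealing only their ends.

\subsection{Margins and blockers}
Let $R:=\lceil L^3\rceil$. The \textbf{margin} of a column consists of
the first $R$ objects of each of its readings. An object is
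\textbf{rare} if it is a head in at most one of the first $d_0$
columns. The set $Q$ of rare objects contains $X:=X_{d_0}$. The
\textbf{star} $Y_x$ of $x\in X$ is the union of $\{x\}$ and all
margins containing $x$. Finally, $N_r(x,d)$ is the number of readings
$\sigma$ of $\D_d$ with $|P_\sigma(x)|=r$.

\begin{lemma}[Margins]\label{lem:margins}
  Whp the following hold.
  \begin{enumerate}[i)]
  \item $|Q|\leq L^5$, and every object lies in at most $L^5$ margins.
  \item The stars are pairwise disjoint, every margin meets at most
    one star, and two margins containing the same $x\in X$ share no
    other object.
  \item For all $x\in X$ and $d_0\leq d\leq d_1$ we have
    $|N_r(x,d)-\lambda_d|\leq L^{2/3}$ for $r=1,2$, and
    $N_r(x,d)\leq10L$ for $1\leq r<R$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  i) From $(1-s/n)^{d_0}=O(L^3/n)$ we get $\Ex|X|=O(L^3)$ and
  $\Ex|Q|=O(L^4)$. The number of margins containing a given object is
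  binomial with mean $O(L^4)$. Apply the inequalities of Markov and
  Chernoff.

  ii) If one of the first two statements fails, there are, for some
  $j\in\{1,2,3\}$, distinct objects $v_0,\dots,v_j$ with
  $v_0,v_j\in X$ and $j$ distinct columns whose margins contain
  $\{v_0,v_1\},\dots,\{v_{j-1},v_j\}$, respectively. Two given objects
  both lie in a given margin with probability at most $(sR/n)^2$.
  Neither is a head of a given column with probability at most
  $(1-s/n)^2$. So the expected number of such configurations is at
  most
  \[ n^{j+1}d_1^{\,j}(sR/n)^{2j}(1-s/n)^{2(d_0-j)}=\Ot(1/n). \]
  The expected number of violations of the third statement is at most
  $n^2d_1^2(sR/n)^4(1-s/n)^{d_0-2}=\Ot(1/n)$.

  iii) Given $x\in X$, the variable $N_r(x,d)$ is a sum of independent
  indicators with total mean $\lambda_d+o(1)\leq2L+1$. It deviates
  from $\lambda_d$ by more than $L^{2/3}/2$ with probability
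  $\exp(-\Omega(L^{1/3}))$. Take a union bound over the $O(L^3)$
  expected members of $X$, over $r<R$, and over the $O(L)$ values
  $d=d_0,d_0+n,d_0+2n,\dots$ and $d=d_1$. Monotonicity in $d$ covers
  the values in between.\qed
\end{proof}

We now condition on all margins, including the positions of their
objects, and assume that they satisfy Lemma~\ref{lem:margins}. This
fixes $Q$, the stars, and all $X_d$ with $d\leq d_1$. The columns
remain independent, and in each of them the objects outside the margin
are ordered uniformly. The term whp still refers to the unconditional
probability.

Let $d_0\leq d\leq d_1$ and $x\in X_d$. A \textbf{blocker} of $x$ in
$\D_d$ is a set $P_\sigma(x)$ of size less than $R$, where $\sigma$ is
a reading of $\D_d$. The blockers of $x$ are nonempty and pairwise
disjoint subsets of $Y_x$. For a column $i\leq d$, the pair $(i,x)$ is
\textbf{free} if the margin of $i$ misses $Y_x$. For a free pair and a
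reading $\pi$ of $i$, let $E_d(\pi,x)$ be the event that $P_\pi(x)$
contains no blocker of $x$ in $\D_d$. Generating the order of $Y_x$
from independent uniform numbers in $[0,1]$, we see that its
probability is
\begin{equation}\label{eq:p}
  p_x=\int_0^1\prod_{r=1}^{R-1}(1-q^r)^{N_r(x,d)}\,dq .
\end{equation}
Let $E_d(i,x)$ be the union of these events over the $s$ readings of
$i$. The union is disjoint, since $x$ has a one-element blocker, so
its probability is $sp_x$. The event depends only on the relative
order of $Y_x$ in column $i$. As the stars are disjoint, \emph{the
events $E_d(i,x)$ of different free pairs are independent}. We put
\[ \rho_d:=\prod_{x\in X_d}(1-sp_x). \]

\begin{lemma}[Blockers]\label{lem:block}
  \leavevmode
  \begin{enumerate}[i)]
  \item Uniformly in $d_0\leq d\leq d_1$ and $x\in X_d$,
    \[ p_x=\frac1{N_1(x,d)+1}-\frac{2+o(1)}{\lambda_d^2}. \]
    In particular $p_x=(1+o(1))/\lambda_d$ and
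    $-\ln\rho_d=(1+o(1))\,k_dn/d$.
  \item Whp, for all $d_0\leq d\leq d_1$, all free pairs $(i,x)$ and
    all readings $\pi$ of $i$, the set $P_\pi(x)\cup\{x\}$ is an
    irreducible prefix of $\D_d$ iff $E_d(\pi,x)$ occurs.
  \end{enumerate}
\end{lemma}
\begin{proof}
  i) Write $N_r$ for $N_r(x,d)$. For $0\leq q<1$,
  \[ 1-N_2q^2-\frac{10Lq^3}{1-q}\leq\prod_{r=2}^{R-1}(1-q^r)^{N_r}
     \leq1-N_2q^2+N_2^2q^4 . \]
  Insert this into~\eqref{eq:p} and use
  $\int_0^1q^j(1-q)^N\,dq=j!\,N!/(N+j+1)!$. The result is
  \[ p_x=\frac1{N_1+1}-\frac{2N_2}{(N_1+1)(N_1+2)(N_1+3)}+O(L^{-3}), \]
  and $N_1,N_2=(1+o(1))\lambda_d$ by Lemma~\ref{lem:margins}.

  ii) As $x$ is outside the margin, $|P_\pi(x)|\geq R$. A blocker
  contained in $P_\pi(x)$ is thus a proper subset, and
  Lemma~\ref{lem:irr} gives one direction.

  For the other, note that $x$ has at least $L/2$ one-element blockers
  already in $\D_{d_0}$. The probability that they all lie in the last
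  $n/L$ positions of $\pi$ is at most $(2/L)^{L/2}$, which is smaller
  than any fixed power of $1/n$. So whp this happens for none of the
  $\Ot(n)$ choices of $\pi$ and $x$. Then $E_d(\pi,x)$ implies
  $|P_\pi(x)|\leq n-n/L$, and in particular $x$ is not last in $\pi$.
  Suppose that $E_d(\pi,x)$ occurs and
  $P_\sigma(x)\subsetneq P_\pi(x)$ for a reading $\sigma$ of $\D_d$.
  This $\sigma$ cannot be the reverse of $\pi$, so it belongs to
  another column. As $P_\sigma(x)$ is not a blocker, it has at least
  $R$ elements. Since $Rn/L\geq10nL$, this contradicts
  Lemma~\ref{lem:sep}.\qed
\end{proof}

A column is \textbf{plain} if its margin misses $Q$ and all stars. It
is \textbf{tame} if, in addition, it has no rare object in its first
$h$ or last $h$ positions. Let $W_d$ be the number of plain columns
$i\leq d$ for which no event $E_d(i,x)$ occurs.

\begin{lemma}\label{lem:tame}
  Whp all but $n^{3/4}$ columns are tame. For $d_0\leq d\leq d_1$ the
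  following hold.
  \begin{enumerate}[i)]
  \item Given the margins, $W_d$ is binomial with $d-\Ot(1)$ trials
    and success probability $\rho_d$.
  \item In a tame column of $\D_d$, every irreducible prefix is a
    singleton or central.
  \item A plain column of $\D_d$ whose irreducible prefixes are all
    singletons is redundant.
  \end{enumerate}
\end{lemma}
\begin{proof}
  By Lemma~\ref{lem:margins}\,i), $Q$ and the stars contain $\Ot(1)$
  objects, so only $\Ot(1)$ columns are not plain. With the
  independence noted above, this gives i). The expected number of
  plain columns that are not tame is at most
  $2hd_1|Q|/(n-sR)=\Ot(n^{2/3})$, and Markov's inequality gives the
  first claim. Inner objects are rare, so ii) follows from
  Lemma~\ref{lem:irr}. The heads of a plain column are not rare, so
  each is also a head of another column of $\D_{d_0}$. Deleting the
  column in iii) therefore loses no irreducible prefix.\qed
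\end{proof}

\subsection{The first compression}
An equivalent table may have columns that bear no resemblance to the
given ones. The next theorem shows, among other things, that this
freedom does not make compression possible any earlier.

\begin{theorem}[Compression Time]\label{thm:first}
  Define $\xi_n$ by
  \[ T=\frac ns\Bigl(\ln n-2\ln\ln n+\ln s
       +\frac{\ln\ln n+\xi_n}{\ln n}\Bigr). \]
  Then $\xi_n$ converges in distribution to
  $\sqrt s\,Z-\Gamma+\frac s2-2$, where $Z$ and $\Gamma$ are
  independent, $Z$ is standard normal, and
  $\Pr(\Gamma\leq u)=\exp(-e^{-u})$. Moreover, whp $T$ is the least
  $d$ for which $\D_d$ has a redundant column.
\end{theorem}
\begin{proof}
  Fix $t\in\mathbb R$ and let
  $d=d(t):=\lfloor\frac ns(L-2\ell+\ln s+\frac{\ell+t}L)\rfloor$.
  Abbreviate $\lambda:=\lambda_d$, $k:=k_d$, $\rho:=\rho_d$ and
  $\mu:=ne^{-\lambda}$. Then $s\mu=L^2-(\ell+t)L+O(\ell^2)$, whence
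  \begin{equation}\label{eq:mu}
    \frac{s\mu}\lambda=L+\ell-\ln s-t+o(1)=\ln d-t+o(1),\qquad
    \frac\mu{\lambda^2}\to\frac1s .
  \end{equation}

  \emph{Step 1: the law of $d\rho$.} For this step we first condition
  only on the heads of $\D_d$. By Lemma~\ref{lem:occ} we may assume
  $k=O(L^2)$. For one column, consider the vector in $\{0,1\}^{X_d}$
  that marks the inner objects standing second in a reading. It equals
  a given unit vector with probability $s/n+O(k/n^2)$, and its entries
  sum to more than one with probability $O(k^2/n^2)$. The same holds
  for a vector of independent Poisson variables with mean $s/n$. The
  two laws thus have total variation distance $O(k^2/n^2)$. As
  $dk^2/n^2\to0$, the variables $N_1(x,d)$, $x\in X_d$, can be coupled
  to agree whp with independent Poisson variables of mean $\lambda$.

  For such a variable $N$ we have
  $\Ex\frac1{N+1}=(1-e^{-\lambda})/\lambda$ and
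  \[ \Ex\tfrac1{(N+1)^2}\leq
     \Ex\tfrac1{(N+1)(N+2)}+\Ex\tfrac3{(N+1)(N+2)(N+3)}
     \leq\lambda^{-2}+3\lambda^{-3}. \]
  So $1/(N+1)$ has variance $O(L^{-3})$, and Chebyshev's inequality
  gives
  \[ \sum_{x\in X_d}\frac1{N_1(x,d)+1}=\frac k\lambda+o_P(1). \]
  Together with Lemma~\ref{lem:block}\,i) and
  $k/\lambda^2=1/s+o_P(1)$, this yields
  \[ -\ln\rho=s\sum_xp_x+\frac{s^2}2\sum_xp_x^2+O(kL^{-3})
     =\frac{sk}\lambda-2+\frac s2+o_P(1). \]
  By~\eqref{eq:mu} and Lemma~\ref{lem:occ} we conclude that, in
  distribution,
  \begin{equation}\label{eq:drho}
    \ln(d\rho)\longrightarrow t+2-\tfrac s2-\sqrt s\,Z .
  \end{equation}

  \emph{Step 2: whp every inactive column of $\D_d$ is tame.}
  Condition on the margins again. Let $S_i$ be the set of rare objects
  that lie in the first $h$ or last $h$ positions of column $i$, but
  not in its margin. For a set $S$ of rare objects outside that
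  margin, let $F(i,S)$ be the event that $S\subseteq S_i$ and that
  $E_d(i,x)$ fails for every free pair $(i,x)$ with
  $Y_x\cap S=\emptyset$. On the event of Lemma~\ref{lem:block}\,ii),
  an inactive column $i$ satisfies $F(i,S_i)$, since each of the
  excluded events would provide a central irreducible prefix.

  The positions of the objects of $S$ are independent of the relative
  order of the other objects outside the margin. At most $|S|+1$ stars
  meet $S$ or the margin, and every factor of $\rho$ is at least
  $1/2$. With $\alpha:=2h/(n-sR)$ we get
  \[ \Pr(F(i,S))\leq\alpha^{|S|}\,2^{|S|+1}\rho . \]
  The sum over all $S$ is at most $2\rho(1+2\alpha)^{|Q|}=O(\rho)$,
  and the sum over nonempty $S$ is $\rho\,\Ot(n^{-1/3})$. A column
  that is not tame is one of the $\Ot(1)$ columns that are not plain,
  or it has $S_i\neq\emptyset$. So the expected number of columns
  $i\leq d$ that are not tame and satisfy $F(i,S_i)$ is
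  $d\rho\,\Ot(n^{-1/3})$. By~\eqref{eq:drho} this is $o_P(1)$.

  \emph{Step 3: conclusion.} Assume the events of Step~2 and of the
  lemmas above. Let $d_0\leq d'\leq d$ and $\delta_{d'}<d'$. By
  Lemma~\ref{lem:sep}, some column is inactive in $\D_{d'}$. It stays
  inactive in $\D_d$ and is therefore tame. By Lemma~\ref{lem:tame},
  its irreducible prefixes in $\D_{d'}$ are singletons and it is
  redundant in $\D_{d'}$. If $d'=d$, then it is counted by $W_d$, by
  Lemma~\ref{lem:block}\,ii). Conversely, a column counted by $W_d$ is
  redundant in $\D_d$ by Lemmas~\ref{lem:irr}, \ref{lem:block}\,ii)
  and~\ref{lem:tame}\,iii). Thus whp $T>d$ iff $W_d=0$, and
  by~\eqref{eq:drho}
  \[ \Pr(T>d(t))=\Ex e^{-d\rho}+o(1)\longrightarrow
     \Ex\exp\bigl(-e^{\,t+2-s/2-\sqrt sZ}\bigr). \]
  The right-hand side is $\Pr(\sqrt sZ-\Gamma+\frac s2-2>t)$, as
  required.

  No column is redundant before time $T$. The limit law shows that
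  $\Pr(d_0\leq T\leq d(t))$ is arbitrarily close to one for large $t$
  and $n$. In that case we may take $d'=T$ above and obtain a
  redundant column of $\D_T$.\qed
\end{proof}

\subsection{The collapse}
After time $T$ the dimension is governed by the number of inner
objects. Each of them keeps a given column active with probability
about $n/d$, and so accounts for about $n$ columns.

\begin{theorem}[Scaling Dimension of a Random Table]\label{thm:profile}
  Whp $\delta_d=d$ for all $d\leq d_0$ and, simultaneously and
  uniformly for all $d\geq n$,
  \[ \delta_d=(1+o(1))\,
     \max\Bigl\{\frac ns,\ d\bigl(1-e^{-k_dn/d}\bigr)\Bigr\}. \]
  More precisely, whp for all $d_0\leq d\leq d_1$,
  \begin{equation}\label{eq:additive}
    \delta_d=\max\{n/s,\ d(1-\rho_d)\}+O(n^{3/4}).
  \end{equation}
\end{theorem}
\begin{proof}
  Theorem~\ref{thm:first} gives $T>d_0$ whp. For $d\leq d_0$ we have
  $k_dn/d\geq k_{d_0}n/d_0$, which tends to infinity in probability by
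  Lemma~\ref{lem:occ}. So the first formula holds for
  $n\leq d\leq d_0$. For $d\geq d_1$ it follows from
  Lemma~\ref{lem:irr}. In between it follows
  from~\eqref{eq:additive} and Lemma~\ref{lem:block}\,i), because
  $1-e^{-(1+o(1))y}=(1+o(1))(1-e^{-y})$ uniformly in $y\geq0$.

  To prove~\eqref{eq:additive}, let $a_d$ be the number of tame active
  columns of $\D_d$. By Lemmas~\ref{lem:block}\,ii)
  and~\ref{lem:tame}, $a_d=d-W_d+O(n^{3/4})$. Given the margins,
  Hoeffding's inequality shows that $W_d$ deviates from its mean by
  more than $n^{3/4}$ with probability at most $2\exp(-2n^{3/2}/d_1)$.
  Hence whp $a_d=d(1-\rho_d)+O(n^{3/4})$ for all $d$ in the range.
  Lemma~\ref{lem:sep} gives $\delta_d\geq a_d$. The $n-k_d$ singleton
  prefixes give $\delta_d\geq(n-k_d)/s$, where $k_d=\Ot(1)$. This is
  the lower bound.

  For the upper bound we fit the singletons into the strands of the
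  active columns. Say that a reading \emph{accepts} its first $h$
  objects, and put $u:=\lceil n^{3/4}\rceil$. Any $u$ readings involve
  at least $u/2$ columns. So the probability that there are $u$
  readings and $u$ objects, none accepted by any of these readings, is
  at most
  \[ 2^{sd_1+n}(1-u/n)^{hu/2}\leq\exp\bigl(O(nL)-n^{7/6}/2\bigr)=o(1). \]
  Take a maximal matching, with respect to acceptance, between the
  $sa_d$ readings of the tame active columns and the $n-k_d$ objects
  that are heads in $\D_d$. It leaves fewer than $u$ readings or fewer
  than $u$ heads unmatched. So at most $u+\max\{0,n-sa_d\}$ heads are
  unmatched.

  For each tame active column, start with the chain of its central
  ascending prefixes. If $z$ is matched to the ascending reading, add
  $\{z\}$ at the bottom. If $s=2$ and $z'$ is matched to the
  descending reading, add $G\setminus\{z'\}$ at the top. Acceptance
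  ensures that we still have a chain of prefixes. Its strand covers
  the matched singletons and, by Lemma~\ref{lem:tame}\,ii), all
  irreducible prefixes of the column that are not singletons. Tame
  inactive columns have no such prefixes. Add one strand for each
  column that is not tame, and cover the unmatched heads $s$ at a
  time. This uses at most $\max\{a_d,n/s\}+O(n^{3/4})$ strands.\qed
\end{proof}

\begin{corollary}[Peak, Descent and Last Steps]\label{cor:shape}
  Let $c\in\mathbb R$ be fixed.
  \begin{enumerate}[i)]
  \item $\max_d\delta_d=\frac ns(\ln n-\ln\ln n-\ln\ln\ln n+\ln s+o_P(1))$.
  \item If $d=\frac ns(\ln n-\ln\ln n+c+o(1))$, then
    $\delta_d/d\to1-\exp(-se^{-c})$ in probability.
  \item If $d=\frac ns(\ln n+c+o(1))$, then $\delta_d/n$ converges in
    distribution to $\max\{K,1/s\}$, where $K$ is Poisson with mean
    $e^{-c}$.
  \end{enumerate}
\end{corollary}
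\begin{proof}
  By Lemma~\ref{lem:occ}, $k_dn/d\to se^{-c}$ in probability in ii),
  and $k_d\to K$ in distribution in iii). Both claims follow from
  Theorem~\ref{thm:profile}.

  For i), fix $0<\varepsilon<1$ and put
  $b(y):=\lfloor\frac ns(L-\ell+\ln s-\ln y)\rfloor$. For each of
  $y=1$ and $y=(1\pm\varepsilon)\ell$, Lemma~\ref{lem:occ} shows that
  whp $k_dn/d=(1+o(1))y$ at $d=b(y)$. At $d=b((1+\varepsilon)\ell)$ we
  get $d\rho_d=o(n)$, so $\delta_d=d-o(n)$ by~\eqref{eq:additive}.

  It remains to show that $\delta_d\leq b^*:=b((1-\varepsilon)\ell)$
  for all $d$. This is clear for $d\leq b^*$ and for $d\geq d_1$. For
  $b^*\leq d\leq b(1)$ we have $\rho_d\geq L^{-1+\varepsilon/2}$,
  since $k_dn/d$ is nonincreasing. Then
  $d\rho_d=\Omega(nL^{\varepsilon/2})$, whereas $d-b^*=O(n\ln\ell)$,
  and~\eqref{eq:additive} applies. For $b(1)\leq d\leq d_1$ we have
  $k_d\leq(1+o(1))L/s$. As $d(1-e^{-kn/d})$ is nondecreasing in $d$
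  and in $k$, we obtain
  $\delta_d\leq(1+o(1))\,d_1(1-e^{-1/2})<0.8\,nL/s<b^*$. Now let
  $\varepsilon$ tend to zero.\qed
\end{proof}

Theorem~\ref{thm:ghh} places the interordinal scaling dimension
between $w/2$ and $w$. During the descent a random table passes
through this entire range.

\begin{proposition}[Dimension and Width]
  Let $s=2$ and $d=\frac n2(\ln n-\ln\ln n+c+o(1))$. Let $w_d$ be the
  width of the ordered set of meet-irreducible extents of the context
  derived from $\D_d$. Then
  $\delta_d/w_d\to\frac12\bigl(1+\exp(-e^{-c})\bigr)$ in probability.
\end{proposition}
\begin{proof}
  Put $\gamma:=\exp(-e^{-c})$. Given the margins, a reading $\pi$ of a
  plain column has none of the events $E_d(\pi,x)$ with probability
  $\prod_x(1-p_x)=\gamma+o_P(1)$. Apply Hoeffding's inequality to the
  ascending and the descending readings separately. Whp the number of
  readings of tame columns that have a central irreducible prefix is
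  $(2+o(1))(1-\gamma)d$.

  Choose one such prefix from each of these readings. This is an
  antichain, by Lemma~\ref{lem:sep} and because ascending and
  descending prefixes of one column are incomparable. Conversely, the
  irreducible prefixes are covered by the chains of these readings,
  those of the columns that are not tame, and $n=o(d)$ singletons. So
  $w_d=(2+o(1))(1-\gamma)d$, while $\delta_d=(1+o(1))(1-\gamma^2)d$ by
  Corollary~\ref{cor:shape}.\qed
\end{proof}

\section{Small Case Study}
The mechanism of the collapse can be seen with four objects. Consider
the interordinal scaling of the table in Figure~\ref{fig:example}.

\begin{figure}
  \centering
  \begin{tabular}{|l||c|c|c||c|}
    \hline
    &$m_1$&$m_2$&$m_3$&$m_4$\\ \hline\hline
    $a$&1&4&3&2\\
    $b$&3&1&4&3\\
    $c$&4&3&1&4\\
    $x$&2&2&2&1\\ \hline
  \end{tabular}
  \caption{The first three columns have interordinal scaling dimension
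    three. Adding the fourth lowers it to two.}
  \label{fig:example}
\end{figure}

In the first three columns $x$ is the only inner object. Its sets of
predecessors in the six readings are $\{a\},\{b\},\{c\}$ and
$\{b,c\},\{a,c\},\{a,b\}$. By Lemma~\ref{lem:irr}, the irreducible
prefixes with more than one element are $\{a,x\}$, $\{b,x\}$ and
$\{c,x\}$. No two of them lie in one strand. A single inner object
thus makes all three columns necessary.

The fourth column makes $x$ a head. Every set of objects becomes an
extent, the three prefixes become reducible at once, and $m_2$ and
$m_4$ suffice. Theorem~\ref{thm:profile} shows the same effect on a
large scale. In a random table the last inner object holds the
interordinal dimension at about $n$, and the one column that makes it
a head reduces the dimension to $\lceil n/2\rceil$.

\section{Discussion and Future Work}
Our results provide a null model for the scaling dimension. For a
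large table without ties and with $d\leq(1-\varepsilon)\frac ns\ln n$
columns, saving even one column is evidence against independence. For
$d\geq(1+\varepsilon)\frac ns\ln n$, pure noise compresses to
$\lceil n/s\rceil$ columns. These statements are asymptotic, and the
iterated logarithms suggest caution with small tables.

For $s=1$ the theorems also determine the convex dimension of the
convex geometry generated by $d$ random linear orders. Equivalently,
they determine the size of a minimal rationalization of the choice
function that selects the favorites of $d$ random preferences.

Three extensions remain open. Columns with few distinct values rarely
have a unique extreme object, so our argument does not locate their
collapse. We compare only complete tables, which is the setting of the
ladder characterization, and we do not know how far missing values
would lower the interordinal dimension. Finally, one may ask for
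tables whose extents agree only approximately with the given ones.

\section{Conclusion}
We determined the ordinal and interordinal scaling dimensions of a
random table asymptotically for every number of columns. Such a table
is incompressible up to a sharply concentrated time with an explicit
limit law, and whp the first compression is the deletion of a column.
The dimension then peaks at about $\frac ns\ln n$ and falls to
$\lceil n/s\rceil$ as the last inner objects disappear. The extents
cease to determine the columns well before this happens, at
$d\sim\frac n4\ln n$ in the interordinal case.

\end{document}
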